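# Optimal control of a semilinear elliptic equation with state constraint: a short proof of the maximum principle for minimizing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an optimal control problem for a monotone semilinear elliptic equation in a bounded Lipschitz domain $\Omega$, with a compact control set, data continuously differentiable in the state, and a pointwise state constraint on a compactum $X\subset\overline\Omega$. We give a short proof of Sumin's theorem that, if the value of the problem is finite, every minimizing approximate solution (m.a.s.) satisfies an asymptotic maximum principle. The hypotheses are the original ones; a sign misprint in the adjoint equation is corrected. The proof consists of one variation of finite size and one finite-dimensional separation. It also yields finitely supported multipliers and an explicit bound for the residual. For $X\subset\Omega$, the same two lemmas show that normality implies local Lipschitz continuity of the value function.

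**Keywords:** optimal control, minimizing sequence, elliptic equation, pointwise state constraint, maximum principle, normality.

## 1. Introduction

Pontryagin's principle for elliptic and parabolic equations with pointwise state constraints is usually stated for an optimal control (see, e.g., Bonnans and Casas, 1995, Casas and Yong, 1995, Li and Yong, 1995). Without convexity such a control need not exist. Necessary conditions for nearly optimal controls go back to Ekeland (1974); see also Gabasov, Kirillova and Mordukhovich (1983). For the state constrained elliptic problem, Sumin (2000), Theorem 4.1, proved that every minimizing approximate solution (m.a.s.) in the sense of Warga (1972) satisfies the maximum principle up to an error tending to zero.

Sumin's proof applies Ekeland's principle three times, replaces the constraint set by finite nets, averages the constraints over small balls, and uses packets of needle variations. It ends with two passages to the limit and a return from auxiliary controls to the given ones, the details of which are omitted.

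The most economical scheme that we know for problems of this kind combines a single use of Ekeland's principle with a penalty functional and diffuse variations (Li and Yong, 1995). Bourdin (2016) gives a detailed account for ordinary differential equations, and Urrea and Treumún (2026) give a recent use of the same penalization. For a m.a.s. this scheme again produces conditions at auxiliary controls, so a stability estimate for adjoint states with measure data is needed to transfer them. Relaxation (Warga, 1972) requires a similar transfer, from a limiting relaxed control.

The present proof differs from these in three respects.

First, we work at the given control throughout. If it is optimal and feasible up to $\epsilon$, we make one variation of size $\sqrt\epsilon$. No variational principle, penalty or relaxed control is used, no limit of multipliers is taken, and there is nothing to transfer.

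Second, the variation is explicit: the control is switched on thin parallel strips. The comparison principle bounds all errors in terms of one fixed operator and fixed majorants, so the remainder is automatically uniform in the control. The only regularity result that the argument uses is the Hölder estimate for linear equations.

Finally, a single inequality, (4.8) below, gives both the maximum condition and the location of the multiplier. The separation is finite-dimensional, so the multipliers are normalized from the start and lie inside $\Omega$ even when $X$ meets the boundary.

The ingredients are classical. Rapid switching underlies Warga's theory, the mixed controls of Ioffe and Tikhomirov (1979), and the diffuse variations mentioned above. Separation of first variations from the directions of decrease is the scheme of Dubovitskii and Milyutin (1965). The convexity statement in Lemma 4.2 is of the Lyapunov type (compare Uhl, 1969), and the covering argument there is the usual proof of the minimax theorem (see Fan, 1953). Bounding a first-order residual by the gain from one finite step is familiar from descent methods (Frank and Wolfe, 1956, Mayne and Polak, 1975). Our contribution is their combination, through the uniform estimate of Lemma 4.1, into a direct proof.

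The proof is complete at the end of Section 4. Section 5 contains a by-product and Section 6 two examples.

## 2. Problem statement

Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $S$. Let $U\subset\mathbb R^m$ and $X\subset\overline\Omega$ be nonempty compacta, and let $\mathcal D$ be the set of measurable functions $u:\Omega\to U$. For $q\in C(X)$ consider the problem

$$I_0(u)\to\inf,\qquad I_1(u)\le q\ \text{ on }X,\qquad u\in\mathcal D, \tag{$P_q$}$$

where

$$I_0(u)\equiv\int_\Omega F(x,z[u](x),u(x))\,dx,\qquad I_1(u)\equiv G(\cdot,z[u](\cdot)).$$

Here $z[u]\in\mathring W^1_2(\Omega)$ is the bounded weak solution of

$$\frac{\partial}{\partial x_i}\big(a_{i,j}(x)z_{x_j}\big)+a(x,z,u(x))=0,\qquad z|_S=0. \tag{2.1}$$

The subscript $z$ denotes a partial derivative. We assume the conditions of Sumin (2000):

(i) $G,G_z$ are continuous on $\overline\Omega\times\mathbb R$, and $a,a_z,F,F_z$ are measurable in $x$ and continuous in $(z,u)$ for a.e. $x$;

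(ii) the matrix $(a_{i,j})$ is measurable, bounded, symmetric and uniformly positive definite, and $a_z\le0$ on $\Omega\times\mathbb R\times U$;

(iii) there is a finite $p>n/2$ such that, for every $M$, the functions $|a(x,0,u)|$, $|F(x,0,u)|$, $|a_z(x,z,u)|$, $|F_z(x,z,u)|$, with $|z|\le M$ and $u\in U$, have a common majorant in $L_p(\Omega)$;

(iv) $S$ is Lipschitz.

For $n=1$ it is understood that $p\ge1$, so that the data are integrable. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the norm of $L_p\equiv L_p(\Omega)$, and $p'$ for the conjugate exponent. The space of finite Radon measures on $\Omega$ is $M(\Omega)$, and $|\lambda|$ is the total variation of $\lambda$.

With $\inf\emptyset=+\infty$, put

$$\mathcal D_q^\epsilon\equiv\{u\in\mathcal D: I_1(u)\le q+\epsilon\text{ on }X\},\qquad \beta_\epsilon(q)\equiv\inf_{\mathcal D_q^\epsilon}I_0,\qquad \beta(q)\equiv\lim_{\epsilon\to+0}\beta_\epsilon(q).$$

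Thus $\beta(q)\le\beta_0(q)$. A sequence $u^s\in\mathcal D$ is a *m.a.s.* in Problem $(P_q)$ if

$$I_0(u^s)\le\beta(q)+\epsilon^s,\qquad u^s\in\mathcal D_q^{\epsilon^s},\qquad \epsilon^s>0,\quad\epsilon^s\to0. \tag{2.2}$$

## 3. Auxiliary results

Put $Ly\equiv-\partial_{x_i}(a_{i,j}y_{x_j})$. We use the classical global Hölder estimate (Gilbarg and Trudinger, 1983, Theorems 8.3, 8.16, 8.29; it is elementary for $n=1$):

*Under (ii) and (iv), for $f\in L_p$ the equation $Ly=f$ has a unique solution $y=R_0f\in\mathring W^1_2(\Omega)$. It vanishes on $S$, and $\|y\|_{C^\alpha(\overline\Omega)}\le C\|f\|_p$, where $\alpha>0$ and $C$ do not depend on $f$.*

In particular, $R_0:L_p\to C(\overline\Omega)$ is compact. The three lemmas of this section are standard, and we prove them for completeness.

**LEMMA 3.1** *Let $b,f\in L_p$, $b\le0$. The equation $Ly-by=f$ has a unique solution $y=R_bf\in\mathring W^1_2(\Omega)$. The operator $R_b:L_p\to C(\overline\Omega)$ is compact, and*

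$$|R_bf|\le R_0|f|. \tag{3.1}$$

**Proof.** Since $\mathring W^1_2(\Omega)\subset L_{2p'}$, the Lax–Milgram theorem gives existence and uniqueness. The function $Y=R_0|f|$ is nonnegative by the weak maximum principle. Testing the equation for $y-Y$ with $\phi=(y-Y)^+$ gives

$$\int_\Omega a_{i,j}\phi_{x_i}\phi_{x_j}\,dx=\int_\Omega(by+f-|f|)\phi\,dx\le0,$$

because $y>0$ where $\phi>0$. Hence $y\le Y$, and likewise $-y\le Y$. Compactness follows from $R_bf=R_0(f+bR_bf)$. ∎

**LEMMA 3.2** *For every $u\in\mathcal D$ problem (2.1) has a unique bounded weak solution. It is continuous on $\overline\Omega$, vanishes on $S$, and $\|z[u]\|\le M$ with $M$ independent of $u$. For $u,w\in\mathcal D$,*

$$|z[w]-z[u]|\le R_0\big|a(\cdot,z[u],w)-a(\cdot,z[u],u)\big|. \tag{3.2}$$

**Proof.** Put $f=a(\cdot,0,u)$ and $b(z)=\int_0^1a_z(\cdot,\tau z,u)\,d\tau\le0$. Then (2.1) reads $z=R_{b(z)}f$. By (3.1) and (iii), the right-hand side is bounded by a constant $M$ independent of $z$ and $u$. The identities

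$$R_bf=R_0(f+bR_bf),\qquad R_bf-R_{b'}f=R_b\big((b-b')R_{b'}f\big)$$

and dominated convergence show that $z\mapsto R_{b(z)}f$ is a compact continuous map of the ball $\|z\|\le M$ of $C(\overline\Omega)$ into itself. Schauder's theorem gives a solution.

The difference $y$ of any two bounded solutions for the controls $w$ and $u$ satisfies

$$Ly-by=a(\cdot,z[u],w)-a(\cdot,z[u],u),\qquad b=\int_0^1a_z(\cdot,z[u]+\tau y,w)\,d\tau\le0.$$

This gives (3.2) and, for $w=u$, uniqueness. ∎

**LEMMA 3.3** *Let $0\le t\le1$, and let $\chi_k$ be the indicator of the set of $x\in\Omega$ for which the fractional part of $kx_1$ is less than $t$. If $\Lambda$ is a compact linear operator from $L_p$ to a Banach space, then $\Lambda(\chi_kf)\to t\Lambda f$ in norm as $k\to\infty$, for every $f\in L_p$.*

**Proof.** The relation $\int_\Omega\chi_k\phi\,dx\to t\int_\Omega\phi\,dx$ is clear when $\phi$ is the indicator of a box in $\Omega$. It extends to all $\phi\in L_1$ by density. So $\chi_kf\to tf$ weakly in $L_p$, and a compact operator turns this into norm convergence. ∎

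From now on $M$ is the constant of Lemma 3.2. By (iii), there is $h\in L_p$ majorizing $|a|,|a_z|,|F|,|F_z|$ for $|z|\le M$, $u\in U$. In particular, $I_0$ is bounded. For $r>0$ define

$$\omega_1(x,r)\equiv\max_{\varphi\in\{a,F\}}\sup|\varphi_z(x,z,u)-\varphi_z(x,z',u)|,$$

$$\omega(r)\equiv\|\omega_1(\cdot,r)\|_p+\sup\|G_z(\cdot,z)-G_z(\cdot,z')\|,$$

where the suprema are over $u\in U$ and $z,z'\in[-M,M]$ with $|z-z'|\le r$. A countable dense set of these parameters suffices, so $\omega_1$ is measurable in $x$. We have $\omega_1\le2h$. Hence uniform continuity on compacta and dominated convergence give $\omega(r)\to0$ as $r\to0$.

It remains to specify the adjoint state. For $u\in\mathcal D$, $\mu\in M(\Omega)$ and $b=a_z(\cdot,z[u],u)$, the solution $\eta=\eta[u,\mu]$ of

$$\frac{\partial}{\partial x_j}\big(a_{i,j}(x)\eta_{x_i}\big)+b(x)\eta=\mu,\qquad\eta|_S=0, \tag{3.3}$$

is understood, as usual, by transposition. It is the unique $\eta\in L_{p'}$ with

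$$\int_\Omega\eta f\,dx=-\int_\Omega R_bf\,d\mu\qquad\forall f\in L_p, \tag{3.4}$$

and it exists because the right-hand side is a bounded functional on $L_p$. This is the solution used by Sumin (2000), whose identity (5.2) is our (3.4).

Although we shall not need it, $\eta$ belongs to $\mathring W^1_\sigma(\Omega)$ for all $\sigma<n/(n-1)$. For $b=0$ this is Théorème 9.1 of Stampacchia (1965). The identity $R_0f=R_b(f-bR_0f)$ reduces the general case to that one, with the measure $\mu-b\eta\,dx$.

## 4. Maximum principle for m.a.s. in the problem with state constraint

Let $\mathcal H(x,z,u,\eta,\mu_0)\equiv\eta\,a(x,z,u)-\mu_0F(x,z,u)$. Given $u\in\mathcal D$, $\mu_0\ge0$ and a positive measure $\lambda\in M(\Omega)$ concentrated on $X\cap\Omega$, put

$$\psi\equiv\mu_0\,\eta\big[u,F_z(\cdot,z[u],u)\,dx\big]+\eta\big[u,G_z(\cdot,z[u])\lambda\big]. \tag{4.1}$$

The residual of the maximum principle is

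$$\Gamma(u,\mu_0,\lambda)\equiv\int_\Omega\max_{v\in U}\big\{\mathcal H(x,z[u](x),v,\psi(x),\mu_0)-\mathcal H(x,z[u](x),u(x),\psi(x),\mu_0)\big\}\,dx.$$

**THEOREM 4.1** *Let (i)–(iv) hold, let $\beta(q)<\infty$, and let $u^s$ be a m.a.s. in the sense of (2.2). Then there exist numbers $\gamma^s\ge0$, $\gamma^s\to0$, numbers $\mu_0^s\ge0$ and positive measures $\lambda^s\in M(\Omega)$ such that*

$$\mu_0^s+|\lambda^s|=1,\qquad\operatorname{supp}\lambda^s\subset\{x\in X:|G(x,z[u^s](x))-q(x)|\le\gamma^s\},$$

$$\Gamma(u^s,\mu_0^s,\lambda^s)\le\gamma^s.$$

*Moreover, each $\lambda^s$ can be chosen with finite support, and one can take $\gamma^s=C\big(\sqrt{\epsilon^s}+\omega(C\sqrt{\epsilon^s})\big)$ with $C$ independent of $q$ and of the sequence.*

**REMARK 4.1** The first assertion is Theorem 4.1 of Sumin (2000). There the two right-hand sides in (4.1) are printed as $-F_z$ and $-G_z\lambda$. With the equations (2.1), (3.3) and this $\mathcal H$, the signs must be those of (4.1), as Example 6.2 shows.

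**Proof.** We treat the cost as one more constraint. Adjoin to $X$ an isolated point $*$, put $T\equiv X\cup\{*\}$, and define $\Phi[w]\in C(T)$ for $w\in\mathcal D$ by

$$\Phi[w](*)\equiv I_0(w)-\beta(q),\qquad\Phi[w](x)\equiv I_1(w)(x)-q(x),\quad x\in X.$$

Fix an arbitrary $u\in\mathcal D$ and write $z=z[u]$. Derivatives written without arguments are evaluated along $(z,u)$, and $R\equiv R_b$ with $b=a_z$. For $v\in\mathcal D$ and $\varphi\in\{a,F\}$ put $\Delta_v\varphi\equiv\varphi(\cdot,z,v)-\varphi(\cdot,z,u)$. Define the first variation $V[v]\in C(T)$ by

$$V[v](*)\equiv\int_\Omega(\Delta_vF+F_z\,R\Delta_va)\,dx,\qquad V[v]\equiv G_z\,R\Delta_va\ \text{ on }X.$$

Since $|\Delta_v\varphi|\le2h$, (3.1) gives $\|V[v]\|\le B$ with $B>0$ independent of $u,v$. We need two more properties of $V$.

First, $V[v]$ is the image of $(\Delta_va,\Delta_vF)$ under a compact linear operator $L_p\times L_p\to C(T)$. Let $v,v'\in\mathcal D$, and let the control $w_k$ equal $v$ where $\chi_k=1$ and $v'$ elsewhere. Then $\Delta_{w_k}\varphi=\chi_k\Delta_v\varphi+(1-\chi_k)\Delta_{v'}\varphi$, so Lemma 3.3 gives

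$$V[w_k]\to tV[v]+(1-t)V[v']\quad\text{in }C(T). \tag{4.2}$$

Second,

$$\Gamma(u,\mu_0,\lambda)=-\inf_{v\in\mathcal D}\Big\{\mu_0V[v](*)+\int_XV[v]\,d\lambda\Big\}. \tag{4.3}$$

Indeed, by (3.4) the expression in braces equals $-\int_\Omega(\psi\Delta_va-\mu_0\Delta_vF)\,dx$, and this integrand is the increment of $\mathcal H$. It remains to exchange the supremum and the integral. Take a dense sequence in $U$, and let $v_N(x)$ be the first maximizer of $\mathcal H$ among its first $N$ terms. Then $v_N\in\mathcal D$. The corresponding increments converge a.e. to the maximum over $U$ and are dominated by $2(|\psi|+\mu_0)h\in L_1$. This proves (4.3).

The next lemma realizes any fraction of a first variation by an ordinary control, with a uniform error.

**LEMMA 4.1** *For all $u,v\in\mathcal D$ and $t\in(0,1]$ there is $w\in\mathcal D$ such that*

$$\|\Phi[w]-\Phi[u]-tV[v]\|\le t\rho(t),\qquad\rho(t)\equiv C_1\big(t+\omega(C_0t)\big), \tag{4.4}$$

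*where $C_0,C_1$ do not depend on $u,v,t,q$.*

**Proof.** Take $w_k$ as above with $v'=u$, and put $y_k=z[w_k]-z$. Let $C_0=2\|R_0h\|+2\|h\|_1+1$ and $r=C_0t$. By Lemma 3.3, for all large $k$,

$$2\|R_0(\chi_kh)\|+2\|\chi_kh\|_1\le r. \tag{4.5}$$

Since $|\Delta_{w_k}a|\le2\chi_kh$, (3.2) gives $\|y_k\|\le r$. For $\varphi\in\{a,F\}$ write

$$\varphi(\cdot,z+y_k,w_k)-\varphi(\cdot,z,u)=\Delta_{w_k}\varphi+\varphi_zy_k+e_k^\varphi, \tag{4.6}$$

where

$$e_k^\varphi=y_k\int_0^1\big(\varphi_z(\cdot,z+\tau y_k,w_k)-\varphi_z(\cdot,z,u)\big)\,d\tau.$$

In this integrand the change of the state contributes at most $\omega_1(\cdot,r)$, and the change of the control at most $2\chi_kh$. Thus $|e_k^\varphi|\le r\,(2\chi_kh+\omega_1(\cdot,r))$. By (3.1) and (4.5),

$$\|Re_k^a\|+\|e_k^F\|_1\le r\big(r+C\omega(r)\big),$$

where $C$ depends only on $R_0$, $p$ and $\Omega$.

For $\varphi=a$ the left-hand side of (4.6) is $Ly_k$. Therefore $y_k=R\Delta_{w_k}a+Re_k^a$. It follows that the function $\Phi[w_k]-\Phi[u]-V[w_k]$ equals $\int_\Omega(e_k^F+F_zRe_k^a)\,dx$ at the point $*$. On $X$ it differs from $G_zRe_k^a$ by at most $r\omega(r)$, by the mean value theorem for $G$. Since $|F_z|\le h$ and $G_z$ is bounded on $\overline\Omega\times[-M,M]$, its norm is at most a fixed multiple of $r(r+\omega(r))$.

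Finally, $V[u]=0$, so (4.2) gives $\|V[w_k]-tV[v]\|\le t^2$ for large $k$. Take $w=w_k$ for such a $k$. ∎

The second lemma produces the multipliers. Put $T_0\equiv(X\cap\Omega)\cup\{*\}$.

**LEMMA 4.2** *Let $u\in\mathcal D$, $A\subset T_0$ and $\gamma'<\gamma$. Suppose that for every $v\in\mathcal D$ there is $\xi\in A$ with $V[v](\xi)\ge-\gamma'$. Then there is a probability measure on a finite subset of $A$ whose mass $\mu_0$ at $*$ and whose restriction $\lambda$ to $X$ satisfy $\Gamma(u,\mu_0,\lambda)\le\gamma$.*

**Proof.** Let $K$ be the closure of $\{V[v]:v\in\mathcal D\}$ in $C(T)$. It is compact, being the closure of the image of a bounded set under a compact operator. It is convex by (4.2). By hypothesis, the open sets $\{y:y(\xi)>-\gamma\}$, $\xi\in A$, cover $K$. Choose a finite subcover, given by $\xi_1,\dots,\xi_l$.

The convex set $\{(y(\xi_j)+\gamma)_{j=1}^l:y\in K\}\subset\mathbb R^l$ does not meet the nonpositive orthant. Separating the two sets, we find $\theta_j\ge0$ with $\sum\theta_j=1$ and $\sum\theta_jy(\xi_j)\ge-\gamma$ for all $y\in K$. Place the mass $\theta_j$ at $\xi_j$ and apply (4.3). ∎

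We now finish the proof of the theorem. No control improves on the value while satisfying the constraint, so

$$\text{for every }w\in\mathcal D\text{ there is }\xi\in T_0\text{ with }\Phi[w](\xi)\ge0. \tag{4.7}$$

In detail, on $X\cap S$ the function $\Phi[w]=G(\cdot,0)-q$ does not depend on $w$, and it is nonpositive by (2.2). If $\Phi[w]<0$ on $T_0$, then $w\in\mathcal D_q^0$ and $I_0(w)<\beta(q)\le\beta_0(q)$, which is impossible.

Let $u=u^s$ and $t=\sqrt{\epsilon^s}$, and suppose that $t\le1$. By (2.2), $\Phi[u]\le t^2$ on $T$. Put

$$\gamma'=t+\rho(t),\qquad\gamma=\gamma'+Bt,\qquad A=\{\xi\in T_0:|\Phi[u](\xi)|\le\gamma\}.$$

Given $v\in\mathcal D$, take $w$ from Lemma 4.1 and then $\xi$ from (4.7). We obtain

$$\Phi[u](\xi)+tV[v](\xi)\ge-t\rho(t). \tag{4.8}$$

Since $\Phi[u](\xi)\le t^2$, this gives $V[v](\xi)\ge-\gamma'$. Since $V[v](\xi)\le B$, it also gives $\Phi[u](\xi)\ge-\gamma$, so that $\xi\in A$. Lemma 4.2 now provides the pair $(\mu_0^s,\lambda^s)$ with $\gamma^s=(B+1)t+\rho(t)$, and this number tends to zero.

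For the finitely many $s$ with $\epsilon^s>1$, apply Lemma 4.2 with $A=\{*\}$, $\gamma'=B$, $\gamma=B+1$. In both cases $\gamma^s$ may be increased to the value stated in the theorem. The theorem is proved. ∎

**REMARK 4.2** The number $\beta(q)$ enters only through (2.2) and (4.7), so the proof also applies with $\beta_0(q)$ in its place when $\beta_0(q)<\infty$. Suppose that $X\subset\Omega$ and that $u^0\in\mathcal D_q^0$ satisfies $I_0(u^0)=\beta_0(q)$. Take $u^s\equiv u^0$, and let $(\mu_0,\lambda)$ be a weak\* limit point of the multipliers. Then $\mu_0+|\lambda|=1$, the measure $\lambda$ is concentrated where the constraint is active, and $\Gamma(u^0,\mu_0,\lambda)=0$ by (4.3). This is the usual maximum principle.

## 5. Normality and Lipschitz continuity of the value function

Sumin (2000), Sections 6 and 7, derives Lipschitz continuity of $\beta$ from normality by means of approximating problems and the generalized gradients of their value functions. For $X\subset\Omega$, which we assume in this section, the result follows directly from Lemmas 4.1 and 4.2. We first recall his definitions.

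**DEFINITION 5.1** A sequence $u^s\in\mathcal D$ is *stationary* in Problem $(P_q)$ if there are numbers $\gamma^s\to0$ and a bounded sequence of nonzero pairs $(\mu_0^s,\lambda^s)$, with $\mu_0^s\ge0$, with positive measures $\lambda^s$ on $X$, and with no zero weak\* limit point, such that

$$u^s\in\mathcal D_q^{\gamma^s},\qquad\int_X(I_1(u^s)-q)\,d\lambda^s\ge-\gamma^s,\qquad\Gamma(u^s,\mu_0^s,\lambda^s)\le\gamma^s.$$

The problem is *normal* if $\mu_0>0$ at every limit point of every such sequence of pairs.

**THEOREM 5.1** *Let (i)–(iv) hold, let $X\subset\Omega$ and $\beta(q)<\infty$, and let Problem $(P_q)$ be normal. Then $\beta$ is finite and Lipschitz continuous in a neighborhood of $q$ in $C(X)$.*

**Proof.** There is $c>0$ such that $\Gamma(u,0,\lambda)>c$ for all $u\in\mathcal D_q^c$ and all probability measures $\lambda$ on the set

$$A_u=\{x\in X:I_1(u)(x)-q(x)\ge-c\}.$$

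Otherwise the choices $c=1/s$ would give a stationary sequence with $\mu_0^s=0$. Fix $t_0\in(0,1]$ with $\rho(t_0)\le c/4$ and $(B+c)t_0\le c/2$.

Let $\|q'-q\|\le c/2$, $0<t\le t_0$, $0<\epsilon\le c/2$ and $u\in\mathcal D_{q'}^\epsilon\subset\mathcal D_q^c$. We claim that, for some $v$, the control $w$ of Lemma 4.1 belongs to $\mathcal D^\epsilon_{q'-ct/2}$. If not, then by (4.4) for every $v$ there is $x\in X$ with

$$I_1(u)(x)-q'(x)+tV[v](x)>\epsilon-3ct/4.$$

As after (4.8), this gives $V[v](x)>-3c/4$. It also gives $I_1(u)(x)-q'(x)>-(B+c)t\ge-c/2$, so $x\in A_u$. Lemma 4.2 with $A=A_u$ and $\gamma=c$ then contradicts the choice of $c$.

The control $w$ so obtained satisfies $I_0(w)\le I_0(u)+(B+c)t$. Taking the infimum over $u$ and letting $\epsilon\to0$, we get

$$\beta(q'-ct/2)\le\beta(q')+(B+c)t.$$

Now let $q'\ne q''$ lie within $ct_0/4$ of $q$, and take $t=2\|q'-q''\|/c\le t_0$. Since $q''\ge q'-ct/2$ and $\beta$ is nonincreasing,

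$$\beta(q'')\le\beta(q')+2(1+B/c)\|q'-q''\|.$$

The case $q'=q$ gives finiteness, and exchanging $q'$ and $q''$ completes the proof. ∎

## 6. Illustrative examples

In both examples the state equation is $\Delta z+u=0$, $z|_S=0$, with $U=[-1,1]$, $X=\{x_0\}\subset\Omega$ and $q=0$. We put $e=R_01$, which is positive in $\Omega$.

**EXAMPLE 6.1** If $\omega(r)=O(r)$, Theorem 4.1 gives $\gamma^s=O(\sqrt{\epsilon^s})$. This order cannot be improved in general. Take $F=z^2$ and $G\equiv-1$, so that $\beta(0)=0$. The controls $u^s\equiv1/s$ form a m.a.s. with $\epsilon^s=s^{-2}\int_\Omega e^2dx$. If $\gamma^s<1$, the support condition forces $\lambda^s=0$ and $\mu_0^s=1$. Then $\psi=-(2/s)R_0e$ and

$$\Gamma(u^s,1,0)=\frac2s\Big(1+\frac1s\Big)\int_\Omega e^2\,dx\ge2\|e\|_2\sqrt{\epsilon^s}.$$

**EXAMPLE 6.2** Neither sign in (4.1) can be reversed.

Take first $F=z$ and $G\equiv-1$. The control $u\equiv-1$ is optimal and forms a constant m.a.s. Again $\lambda^s=0$ and $\mu_0^s=1$ for large $s$. Formula (4.1) gives $\psi=-e$ and residual zero. The opposite sign gives $\psi=e$ and the constant residual $2\int_\Omega e\,dx>0$.

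Take next $F=-u$ and $G=z$. The control $u\equiv0$ is feasible, so a m.a.s. $u^s$ exists. Let $g\ge0$ be the Green function with pole $x_0$, so that $z[u](x_0)=\int_\Omega gu\,dx$. With the opposite sign in the second term of (4.1), the residual would be

$$\mu_0^s\int_\Omega(1-u^s)\,dx+|\lambda^s|\int_\Omega g\,(1-u^s)\,dx.$$

By (2.2), the lower limit of the second integral is at least $e(x_0)>0$. Hence no subsequence of $u^s$ tends to $1$ in $L_1$, and the first integral also has a positive lower limit. Since $\mu_0^s+|\lambda^s|=1$, this residual cannot tend to zero.
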